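\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Unknown Temperatures: Efficient Contrastive Learning of Linear Scores When Every Sample Has Its Own Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive losses with individualized temperatures rest on the premise that different samples call for different temperatures. We ask whether a model can be learned efficiently when this premise holds literally. The positive of each anchor is drawn from a softmax of a linear score, with features and weights of norm at most one, at a hidden temperature that is \emph{arbitrary} apart from a floor $\tau_0$. We give an algorithm that works for every distribution of anchors and temperatures. It replaces the softmax weights on negatives by one step of a reversible Markov chain started at the positive. With $O(\tau_0^{-2})$ samples and polynomial time, its expected log-loss is within
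\[
\tfrac12\log(1/\tau_0)+\log\log(H/\tau_0)+O(1)
\]
nats of an oracle that knows the score and every temperature, where $H=\log m$ for $m$ equally weighted candidates. In the worst case over candidate sets the leading term is optimal, including the constant $\frac12$, and the sample size is optimal up to logarithmic factors. Measured by expected log-rank, the learned score recovers all but $\log(1/\tau_0)+O(1)$ nats of the available information. In contrast, on a two-dimensional example, every population minimizer of the global contrastive loss or of the robust loss behind iSogCLR recovers less than one nat out of $\Omega(1/\tau_0)$, whatever the hyper-parameters.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Contrastive learning (CL) trains a similarity score $s(x,y)$ by asking it to pick out the positive $y$ of an anchor $x$ from a set of candidates \citep{oord,clip}. The usual loss is the negative log-likelihood of the softmax model
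\begin{equation}\label{eq:softmax}
\Pr(y\mid x)=\frac{\exp(s(x,y)/\tau)}{\sum_z\exp(s(x,z)/\tau)}.
\end{equation}
The temperature $\tau$ says how reliably similarity determines the pairing. A single value of $\tau$ is hard to defend. Some images have a caption that fits nothing else, some have one of many equally good captions, and some have a caption that is unrelated to them.

\citet{qiu23} proposed to give each anchor its own temperature. They derived a robust global contrastive loss (RGCL) from distributionally robust optimization (DRO), and proved that their algorithm iSogCLR reaches a stationary point of it. Such a guarantee does not say what has been learned, so the question behind the method remains:
\begin{center}
\emph{If every sample has its own unknown temperature,\\ can the score be learned efficiently, and at what cost?}
\end{center}

There are two obstacles, even when the score is linear in its parameters. The first is statistical. Each temperature governs a single observation, so it cannot be estimated consistently. The second is computational. With two candidates, (\ref{eq:softmax}) describes a halfspace whose label is flipped with an instance-dependent probability of up to $1/2$. This is a form of Massart noise, under which convex surrogates fail \citep{dgt} and near-optimal classification is hard for statistical query algorithms \citep{dk,nt}.

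In this paper, we show that for linear scores the two obstacles together cost only logarithmically many nats. If scores lie in $[-1,1]$ and temperatures are at least $\tau_0$, a positive can carry $\Theta(1/\tau_0)$ nats of information. We recover all of it except about $\frac12\log(1/\tau_0)$ nats, without estimating any temperature. The starting point is a fact from thermodynamics: a Markov chain that preserves the distribution of negatives cannot raise the expected score of a softmax distribution, at any temperature. Our contributions are as follows.
\begin{itemize}
\item We propose \textbf{PassCLR}, a polynomial-time algorithm for bounded linear scores with arbitrary temperatures $\tau\ge\tau_0$. From $O(\tau_0^{-2})$ samples it attains excess log-loss $\frac12\log(1/\tau_0)$ up to an iterated-logarithmic term, and its score loses at most $\log(1/\tau_0)+O(1)$ nats in log-rank (Theorem~\ref{thm:main}). Neither bound depends on the dimension.
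\item We prove that the term $\frac12\log(1/\tau_0)$ is unavoidable in the worst case, even when the true score is known, and that the sample size is nearly optimal (Theorem~\ref{thm:lower}).
\item We prove that over linear scores the existing losses, with a global temperature or with DRO-based individualized ones, can lose $\Omega(1/\tau_0)$ nats in log-rank (Theorem~\ref{thm:fail}). This is exponentially more than PassCLR loses.
\item When every anchor carries at least $\rho$ nats, we show that a small change to RGCL suffices to recover $\rho-\epsilon$ nats: divide its gradient by the learned temperature (Theorem~\ref{thm:floor}).
\end{itemize}

\section{Related Work}

\noindent{\bf Temperatures in CL.}
\citet{wangliu} relate the temperature to the weight placed on hard negatives. \citet{qiu23} extend the global contrastive loss of \citet{yuan} with one temperature per anchor, and \citet{qiu24} predict such temperatures with a network. Schedules and modulation rules are studied by \citet{kukleva}, \citet{mmts} and \citet{temo}. On the statistical side, \citet{zimmermann} prove identifiability for a softmax-type model with constant concentration, and \citet{kirchhof} allow input-dependent uncertainty. These two results concern population minimizers and give no running time. \citet{li} bound the retrieval error of a score by its excess contrastive risk at a fixed temperature. In our model that excess risk need not be small for any linear score. We know of no earlier polynomial-time, distribution-free guarantee for the many-candidate softmax model with arbitrary temperatures.

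\medskip\noindent{\bf Learning with Massart Noise.}
If each binary label is flipped with probability at most $\eta<1/2$, halfspaces can be learned efficiently to error $\eta+\epsilon$ \citep{dgt,ckmy,ckst,dz}. These guarantees are set by the noisiest instance, and become trivial if some instances are pure noise. We borrow their strategy of finding a vector that separates the current iterate from the target and passing it to an online learner. Theorem~\ref{thm:floor} is a many-candidate analogue of the inverse-margin reweighting of \citet{ckst}. Theorem~\ref{thm:main} is of a different kind, since it competes with the \emph{average} information and needs no bound on the noise. For three or more classes, attaining the optimal classification error is hard for statistical query algorithms even under random label noise \citep{dmrt}, and recent agnostic algorithms assume Gaussian or log-concave inputs \citep{dim,dkm}. Our counterexample is in the spirit of those for convex surrogates in \citet{ls} and \citet{dgt}.

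\medskip\noindent{\bf Markov Chains and Nuisance Parameters.}
Starting a chain at the data point is the idea of contrastive divergence \citep{hinton}, and \citet{yau} use Markov chains to sample negatives in CL. Their chains target the model distribution at a given temperature, whereas ours has to be valid at all temperatures at once. The property we use is the passivity of Gibbs states \citep{pw,lenard}. Per-sample temperatures are incidental parameters in the sense of \citet{ns}, and resampling among candidates of equal score is related to conditional inference \citep{andersen}. A cost of half a logarithm for one unknown parameter is familiar from universal coding \citep{rissanen}. Our eigenvalue estimate uses the classical method of Neumann bracketing.

\section{Preliminaries}
\label{sec:prelim}

An \emph{instance} $x$ is an anchor together with a set $\Y_x$ of at most $m$ candidates, a reference distribution $P_x$ on $\Y_x$, and features $\phi(x,y)\in\R^d$. In CL, $P_x$ is the distribution of negatives and is usually uniform. Let $\W$ be the unit ball of $\R^d$, and let $s_\w(x,y)=\langle\w,\phi(x,y)\rangle$. This includes bilinear similarities between fixed image and text features. We drop $x$ from the notation when it is fixed. For a score $s$ and $\sigma\in(0,\infty]$, write
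\[
P^{s,\sigma}(y)\ \propto\ P(y)\exp(s(y)/\sigma).
\]
Logarithms are natural unless a base is shown. The derivative of $\KL(P^{s,1/\beta},P)$ in $\beta$ is $\beta\,\mathrm{Var}_{P^{s,1/\beta}}(s)$. Hence this divergence is non-decreasing in $\beta\ge0$, and
\begin{equation}\label{eq:smallKL}
\KL(P^{s,\sigma},P)\le 1/(2\sigma^2)\qquad\text{if }|s|\le1.
\end{equation}

\begin{ass}\label{ass:model}
There are known constants $\tau_0\in(0,1/2]$ and $H\ge1$, and an unknown $\w^*\in\W$, such that:
\begin{enumerate}
\item[(i)] $\|\phi(x,y)\|\le1$ and $P_x(y)\ge e^{-H}$ for all $x$ and $y\in\Y_x$;
\item[(ii)] the pair $(x,\tau)$ has an arbitrary distribution with $\tau\in[\tau_0,\infty]$, and given $(x,\tau)$ the positive $y$ is drawn from $p=P_x^{s_{\w^*},\tau}$.
\end{enumerate}
The learner receives $n$ independent copies of $(x,y)$ and never sees $\tau$.
\end{ass}

For uniform references one can take $H=\max\{1,\log m\}$. The \emph{available information} is
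\[
\I=\E\,\KL(p,P_x)\ \le\ 2/\tau_0 .
\]
We use two measures of performance. The \emph{excess log-loss} of a predictor $q(y\mid x)$ is
\[
\Ex(q)=\E\,\KL(p,q(\cdot\mid x))=\I-\E\log\frac{q(y\mid x)}{P_x(y)}.
\]
It compares $q$ with an oracle that knows $\w^*$ and $\tau$. The \emph{log-rank} of a score measures retrieval:
\[
\LR(\w)=\E\log\frac1{R_\w(x,y)},\qquad R_\w(x,y)=P_x\{z: s_\w(x,z)\ge s_\w(x,y)\}.
\]
With $m$ equally weighted candidates, $me^{-\LR(\w)}$ is the geometric mean of the rank of the positive.

The quantity $\I$ is also the right benchmark for $\LR$. The ratio $P^{s_\w,\sigma}(y)/P(y)$ is non-decreasing in $s_\w(y)$, so it is at most $1/R_\w(y)$. This gives $\LR(\w^*)\ge\I$. It also shows that every softmax predictor built on $s_\w$, with any choice of temperatures, has $\Ex\ge\I-\LR(\w)$. Conversely, $P\{R_\w\le t\}\le t$, so $\E_PR_\w^{-a}\le1/(1-a)$ for $0<a<1$. The Donsker--Varadhan inequality with $a=(\I+1)/(\I+2)$ then gives $\LR(\w)\le\I+\log(\I+2)+2$ for every $\w$.

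The global contrastive loss (GCL) and the RGCL of \citet{qiu23}, with the positive counted among the candidates, are
\begin{align*}
\ell^{\sigma}_{\rm GCL}(\w;x,y)&=\sigma\log\E_{z\sim P}\exp\big((s_\w(z)-s_\w(y))/\sigma\big),\\
\ell_{\rm RGCL}(\w;x,y)&=\min_{\sigma\ge\sigma_0}\ \ell^{\sigma}_{\rm GCL}(\w;x,y)+(\sigma-\sigma_0)\rho ,
\end{align*}
where $\sigma,\sigma_0,\rho>0$. We write $\sigma$ for temperatures chosen by a loss and $\tau$ for those of the data. The minimized expression has derivative $\rho-\KL(P^{s_\w,\sigma},P)$ in $\sigma$. Its minimizer $\sigma_\w(x)$ is therefore unique and independent of $y$, and it is bounded by (\ref{eq:smallKL}). With $\sigma=\sigma_\w(x)$,
\begin{equation}\label{eq:kkt}
\KL(P^{s_\w,\sigma},P)\le\rho,\qquad\text{with equality if }\sigma>\sigma_0 .
\end{equation}
By Danskin's theorem, both losses have gradient
\begin{equation}\label{eq:grad}
\sum\nolimits_z P^{s_\w,\sigma}(z)\,\big(\phi(z)-\phi(y)\big),
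\end{equation}
with $\sigma$ fixed for GCL and $\sigma=\sigma_\w(x)$ for RGCL.

\section{Passive Contrastive Weights}
\label{sec:weights}

We keep the form (\ref{eq:grad}) and change the weights. The new weights $Q_y(z)$ depend on where the positive $y$ lies in the current ranking. Throughout this section we fix an instance and a score $s:\Y\to[-1,1]$.

\subsection{Formulations}

\noindent{\bf Bins.}
Group the candidates by the value of $\tau_0\lfloor(s(y)+1)/\tau_0\rfloor$. Let $0\le u_1<\dots<u_N\le2$ be the values that occur, so that $N\le1+2/\tau_0$. Let $j(y)$ be the bin of $y$, let $\mu_j$ be the $P$-mass of bin $j$, and let $\delta_j=u_{j+1}-u_j\ge\tau_0$.

\medskip\noindent{\bf A tilted measure.}
Given $\xi>0$, define positive weights $\nu_j=\mu_je^{V_j}$ and their tail sums $T_j=\sum_{i>j}\nu_i$ from the top bin downwards:
\begin{equation}\label{eq:tilt}
V_N=\log\frac{\xi}{\mu_N},\qquad V_j=V_{j+1}-\tau_0\,\delta_j\,\frac{(1-T_j)_+}{T_j}\quad(j=N-1,\dots,1).
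\end{equation}
Thus $\nu_N=\xi$, $T_N=0$, $T_0$ is the total mass, and $V_j$ is non-decreasing in $j$. Put
\[
\xi_0=\frac1{2+H/\tau_0^2},\qquad k=\lfloor\log_2(1/\xi_0)\rfloor+2=O(\log(H/\tau_0)).
\]

\begin{lemma}\label{lem:tilt}
There is $\xi\in[\xi_0,1]$ for which $T_0\in[1,2]$, and $O(Nk)$ steps of bisection find one.
\end{lemma}

\noindent{\bf A Markov chain.}
Fix such a $\xi$. For $f\in\R^N$, set $J_0(f)=J_N(f)=0$ and
\begin{equation}\label{eq:chain}
J_j(f)=\frac{T_j}{\delta_j}(f_{j+1}-f_j)\ \ (1\le j<N),\qquad
(Lf)_j=\frac{J_j(f)-J_{j-1}(f)}{\nu_j},\qquad K=(\Id-\tau_0L)^{-1}.
\end{equation}
The matrix $L$ generates a birth--death process that is reversible with respect to $\nu$. Hence $K=\int_0^\infty e^{-t}e^{t\tau_0L}\,dt$ is a stochastic matrix with $\nu_jK_{ji}=\nu_iK_{ij}$. Let $K_j$ denote its $j$-th row.

\begin{lemma}\label{lem:chain}
For every $j$:
\begin{enumerate}
\item[(a)] $(Ku)_j\ge u_j-\tau_0$ and $(KV)_j\le V_j+\tau_0^2$;
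\item[(b)] $\KL(K_j,\mu)\le\log(K_{jj}/\mu_j)+\tau_0^2$;
\item[(c)] $K_{jj}/\mu_j\le(1+2/\tau_0)\big/\sum_{i\ge j}\mu_i$.
\end{enumerate}
Moreover, (d) $\tr K\le4k+5\sqrt{k/\tau_0}$.
\end{lemma}

\noindent{\bf Weights and predictor.}
For $y$ in bin $j$ and $z$ in bin $i$, define
\begin{equation}\label{eq:weights}
Q_y(z)=K_{ji}\,\frac{P(z)}{\mu_i},\qquad
q(y)=\frac{K_{jj}}{\tr K}\,\frac{P(y)}{\mu_j},\qquad
\rho_y=\log\frac{K_{jj}}{\mu_j}.
\end{equation}
A negative is thus obtained by taking one step of $K$ from the bin of the positive and sampling from $P$ within the new bin. The predictor $q$ selects a bin in proportion to its return probability. By Lemma~\ref{lem:chain}(b), $\KL(Q_y,P)\le\rho_y+\tau_0^2$, so $\rho_y$ acts as a KL radius chosen separately for each positive.

The next inequality is the core of the paper. Note that $Q_y$ and $\rho_y$ are built from $s$ alone.

\begin{lemma}\label{lem:key}
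Let $s^*:\Y\to[-1,1]$ and $\tau\in[\tau_0,\infty]$ be arbitrary, and let $p=P^{s^*,\tau}$. Then
\[
\E_{y\sim p}\,\E_{z\sim Q_y}\big[(s-s^*)(z)-(s-s^*)(y)\big]\ \ge\ \tau_0\big(\KL(p,P)-\E_{y\sim p}\,\rho_y-6\big).
\]
\end{lemma}

Lemmas~\ref{lem:tilt} and~\ref{lem:chain} are proved in Appendix~\ref{app:chain}, and Lemma~\ref{lem:key} in Appendix~\ref{app:conv}.

\subsection{An Intuitive Explanation}

An update makes progress if moving from the positive to the negative lowers the true score $s^*$ by more than it lowers the current score $s$.

\medskip\noindent{\bf For the true score,} the drop equals $\tau$ times a quantity measured in nats. A hot anchor has a large $\tau$, so a small negative contribution from it can cancel large gains from cold anchors. Passivity rules this out, because a chain that preserves $P$ makes the drop non-negative for every anchor. The drop is large whenever the positive carries much more than $\rho_y$ nats.

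\medskip\noindent{\bf For the current score,} we can afford a drop of order $\tau_0$. Resampling within a bin, which is the choice $K=\Id$, achieves this. It pays $\log N\approx\log(1/\tau_0)$ nats for not knowing the bin, and it gives no control of the rank. A diffusion with drift $-\tau_0$ can instead spread over a distance of order $\sqrt{\tau_0}$. This leaves about $\tau_0^{-1/2}$ distinguishable positions and explains the constant $\frac12$.

\medskip
The two requirements conflict when $P$ decays steeply with the score, since a chain that preserves $P$ then drifts downwards. The tilt $V$ resolves the conflict. Our chain preserves $\nu$ in place of $\mu$, and (\ref{eq:tilt}) is chosen so that this violates passivity by at most $\tau_0^2$ nats.

\section{PassCLR for Stochastic Optimization}
\label{sec:alg}

Algorithm~\ref{alg:main} takes projected steps along (\ref{eq:grad}) with the weights $Q_y$. It stores no per-sample variables. We write $q_\w(\cdot\mid x)$ for the predictor (\ref{eq:weights}) built from $s_\w(x,\cdot)$.

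\begin{algorithm}[ht]
\caption{PassCLR}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\tau_0,H,n$
\STATE Set $\w_1=0$ and $\eta=1/(2\sqrt n)$
\FOR{$t=1,\dots,n$}
\STATE Draw a sample $(x,y)$ and bin the scores $s_{\w_t}(x,\cdot)$
\STATE Compute $\nu$, $K$ and $Q_y$ from (\ref{eq:tilt}), (\ref{eq:chain}) and (\ref{eq:weights})
\STATE Set $\g_t=\sum_zQ_y(z)\,(\phi(x,z)-\phi(x,y))$
\STATE Set $\w_{t+1}=\Pi_\W[\w_t-\eta\g_t]$
\ENDFOR
\STATE Return $\hat\w$, chosen uniformly from $\w_1,\dots,\w_n$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:model}, the output of Algorithm~\ref{alg:main} satisfies
\begin{align*}
\E\,\Ex(q_{\hat\w})&\le\log\big(4k+5\sqrt{k/\tau_0}\big)+6+\frac2{\tau_0\sqrt n},\\
\E\,\LR(\hat\w)&\ge\I-\log\Big(1+\frac2{\tau_0}\Big)-6-\frac2{\tau_0\sqrt n}.
\end{align*}
In particular, for $n\ge4/\tau_0^2$,
\[
\E\,\Ex(q_{\hat\w})\le\tfrac12\log\frac1{\tau_0}+\log\log\frac H{\tau_0}+O(1),\qquad
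\E\,\LR(\hat\w)\ge\I-\log\frac1{\tau_0}-O(1).
\]
Each iteration, and each evaluation of $q_{\hat\w}(\cdot\mid x)$, takes $O(md+k\tau_0^{-2})$ arithmetic operations, counting $\exp$ and $\log$ as one each.
\end{thm}

\noindent{\bf Remark:} The predictor $q_{\hat\w}$ is not a softmax, but the second bound concerns the ordinary ranking by the linear score $s_{\hat\w}$. Linearity enters the proof only through the regret bound of gradient descent. For any class of $[-1,1]$-valued scores that contains the true score, an online learner with regret $\mathrm{Reg}(n)$ on the linear losses $s\mapsto\E_{z\sim Q_y}s(x,z)-s(x,y)$ gives the same two bounds, with last term $\mathrm{Reg}(n)/(\tau_0n)$.

\medskip
Theorem~\ref{thm:main} is informative when $\I$ is large compared with $\log(1/\tau_0)$. The next result also covers small $\I$, provided that no anchor is too noisy. It gives the radius $\rho$ of RGCL a statistical meaning, as a lower bound on the information per anchor.

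\begin{thm}\label{thm:floor}
Suppose that Assumption~\ref{ass:model} holds and that $\KL(p,P_x)\ge\rho>0$ almost surely. Take RGCL with this $\rho$ and with $\sigma_0=\tau_0$. Run Algorithm~\ref{alg:main} with
\[
\g_t=\frac{\nabla\ell_{\rm RGCL}(\w_t;x,y)}{\sigma_{\w_t}(x)},\qquad\eta=\frac{\tau_0}{2\sqrt n}.
\]
Then the softmax predictor $\hat q(\cdot\mid x)=P_x^{s_{\hat\w},\sigma_{\hat\w}(x)}$ satisfies
\[
\E\,\LR(\hat\w)\ \ge\ \E\log\frac{\hat q(y\mid x)}{P_x(y)}\ \ge\ \rho-\frac2{\tau_0\sqrt n}.
\]
\end{thm}

Both theorems are proved in Appendix~\ref{app:conv}.

\section{Optimality and Comparison with Existing Losses}
\label{sec:lower}

\subsection{Lower Bounds}

\begin{thm}\label{thm:lower}
Let $\tau_0\in(0,1/2]$.
\begin{enumerate}
\item[(a)] There is a problem satisfying Assumption~\ref{ass:model} with $d=1$ and $H=1/\tau_0$ on which every predictor $q$ has $\Ex(q)\ge\frac12\log(1/\tau_0)-4$. It can be realized with at most $e^{1/\tau_0}$ equally weighted candidates, or with at most $\tau_0^{-1/2}$ weighted ones.
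\item[(b)] Let $m\ge4$ and $M=\lfloor(2\tau_0\log m)^{-2}\rfloor\ge1$. For every learner that uses $n\le M/2$ samples, there is a problem satisfying Assumption~\ref{ass:model}, with $d=Mm$ and $m$ equally weighted candidates, on which its expected excess log-loss is at least $(\log m-1)/2$.
\end{enumerate}
\end{thm}

\noindent{\bf Remark:} Let $1/\tau_0\le H\le\mathrm{poly}(1/\tau_0)$ and $n\ge4/\tau_0^2$. By Theorem~\ref{thm:main} and part (a), the minimax excess log-loss is
\[
\tfrac12\log(1/\tau_0)+O(\log\log(1/\tau_0))\qquad\text{as }\tau_0\to0.
\]
This holds both for polynomial-time learners and for unrestricted learners that are told $\w^*$. Part (b) with $m=\lceil\tau_0^{-2}\rceil$ shows that reaching this level in all dimensions requires $\Omega(\tau_0^{-2}/\log^2(1/\tau_0))$ samples.

\subsection{Global and Robust Contrastive Losses}

\begin{thm}\label{thm:fail}
Let $m$ be odd with $41\le m\le e^{1/(20\tau_0)}$. There is a problem satisfying Assumption~\ref{ass:model}, with $d=2$, uniform references and $\I\ge(\log m-1)/2$, with the following property. For all $\sigma,\sigma_0,\rho>0$, every minimizer $\w$ over $\W$ of $\E\,\ell^\sigma_{\rm GCL}$ or of $\E\,\ell_{\rm RGCL}$ has $\LR(\w)<1$.
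\end{thm}

\noindent{\bf Remark:} For the largest admissible $m$, these losses forfeit $\Omega(1/\tau_0)$ nats, while PassCLR forfeits at most $\log(1/\tau_0)+O(1)$. A gap appears already with polynomially many candidates. If $m\approx\tau_0^{-C}$ with $C>2$ fixed and $\tau_0\to0$, PassCLR recovers at least a fraction $1-2/C-o(1)$ of $\I$, and the two losses recover a fraction $o(1)$. Since $\sigma$ is arbitrary, the theorem also covers a global temperature that is optimized jointly with $\w$.

Theorems~\ref{thm:lower} and~\ref{thm:fail} are proved in Appendix~\ref{app:lower}.

\section{Conclusion}

We have shown that a bounded linear score can be learned efficiently when every sample has its own arbitrary temperature above $\tau_0$. The worst-case price in log-loss is $\frac12\log(1/\tau_0)$ nats to leading order, whereas the existing losses can pay $\Omega(1/\tau_0)$.

Our results assume a correctly specified softmax model, and the running-time guarantee does not extend to deep encoders. We have not optimized the additive constants or run experiments. The lower bound on the price is a worst-case statement about log-loss. It remains open whether efficient algorithms can lose $o(\log(1/\tau_0))$ nats in log-rank, or in log-loss when there are only polynomially many equally weighted candidates.

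\begin{thebibliography}{99}\small
\bibitem[Andersen(1970)]{andersen} E.~B. Andersen. Asymptotic properties of conditional maximum-likelihood estimators. \emph{J. Royal Statistical Society B}, 1970.
\bibitem[Chandrasekaran et al.(2024)]{ckst} G.~Chandrasekaran, V.~Kontonis, K.~Stavropoulos, and K.~Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. \emph{NeurIPS}, 2024. arXiv:2501.09851.
\bibitem[Chen et al.(2020)]{ckmy} S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. \emph{NeurIPS}, 2020.
\bibitem[Diakonikolas et al.(2019)]{dgt} I.~Diakonikolas, T.~Gouleakis, and C.~Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. \emph{NeurIPS}, 2019.
\bibitem[Diakonikolas et al.(2026a)]{dim} I.~Diakonikolas, G.~Iakovidis, and M.~Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.
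\bibitem[Diakonikolas and Kane(2022)]{dk} I.~Diakonikolas and D.~M. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. \emph{COLT}, 2022.
\bibitem[Diakonikolas et al.(2026b)]{dkm} I.~Diakonikolas, D.~M. Kane, and M.~Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
\bibitem[Diakonikolas et al.(2025)]{dmrt} I.~Diakonikolas, M.~Ma, L.~Ren, and C.~Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.
\bibitem[Diakonikolas and Zarifis(2024)]{dz} I.~Diakonikolas and N.~Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. \emph{NeurIPS}, 2024.
\bibitem[Duka et al.(2026)]{temo} D.~Duka, B.~Schiele, H.~Kuehne, and A.~Kukleva. TeMo: Temperature modulation for multimodal contrastive learning. arXiv:2609.07540, 2026.
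\bibitem[Hinton(2002)]{hinton} G.~E. Hinton. Training products of experts by minimizing contrastive divergence. \emph{Neural Computation}, 2002.
\bibitem[Kirchhof et al.(2023)]{kirchhof} M.~Kirchhof, E.~Kasneci, and S.~J. Oh. Probabilistic contrastive learning recovers the correct aleatoric uncertainty of ambiguous inputs. \emph{ICML}, 2023.
\bibitem[Kukleva et al.(2023)]{kukleva} A.~Kukleva, M.~B\"ohle, B.~Schiele, H.~Kuehne, and C.~Rupprecht. Temperature schedules for self-supervised contrastive methods on long-tail data. \emph{ICLR}, 2023.
\bibitem[Lenard(1978)]{lenard} A.~Lenard. Thermodynamical proof of the Gibbs formula for elementary quantum systems. \emph{J. Statistical Physics}, 1978.
\bibitem[Li et al.(2026)]{li} Y.~Li, X.~Wei, T.~Yang, and Y.~Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116, 2026.
\bibitem[Long and Servedio(2010)]{ls} P.~M. Long and R.~A. Servedio. Random classification noise defeats all convex potential boosters. \emph{Machine Learning}, 2010.
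\bibitem[Nasser and Tiegel(2022)]{nt} R.~Nasser and S.~Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. \emph{COLT}, 2022.
\bibitem[Neyman and Scott(1948)]{ns} J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica}, 1948.
\bibitem[van den Oord et al.(2018)]{oord} A.~van den Oord, Y.~Li, and O.~Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
\bibitem[Pusz and Woronowicz(1978)]{pw} W.~Pusz and S.~L. Woronowicz. Passive states and KMS states for general quantum systems. \emph{Communications in Mathematical Physics}, 1978.
\bibitem[Qiu et al.(2023)]{qiu23} Z.-H. Qiu, Q.~Hu, Z.~Yuan, D.~Zhou, L.~Zhang, and T.~Yang. Not all semantics are created equal: Contrastive self-supervised learning with automatic temperature individualization. \emph{ICML}, 2023. arXiv:2305.11965.
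\bibitem[Qiu et al.(2024)]{qiu24} Z.-H. Qiu, S.~Guo, M.~Xu, T.~Zhao, L.~Zhang, and T.~Yang. To cool or not to cool? Temperature network meets large foundation models via DRO. arXiv:2404.04575, 2024.
\bibitem[Radford et al.(2021)]{clip} A.~Radford et al. Learning transferable visual models from natural language supervision. \emph{ICML}, 2021.
\bibitem[Rissanen(1996)]{rissanen} J.~Rissanen. Fisher information and stochastic complexity. \emph{IEEE Trans. Information Theory}, 1996.
\bibitem[Sheludzko et al.(2026)]{mmts} S.~Sheludzko, D.~Duka, B.~Schiele, H.~Kuehne, and A.~Kukleva. MM-TS: Multi-modal temperature and margin schedules for contrastive learning with long-tail data. arXiv:2603.08202, 2026.
\bibitem[Wang and Liu(2021)]{wangliu} F.~Wang and H.~Liu. Understanding the behaviour of contrastive loss. \emph{CVPR}, 2021.
\bibitem[Yau et al.(2024)]{yau} C.-Y. Yau, H.-T. Wai, P.~Raman, S.~Sarkar, and M.~Hong. EMC$^2$: Efficient MCMC negative sampling for contrastive learning with global convergence. arXiv:2404.10575, 2024.
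\bibitem[Yuan et al.(2022)]{yuan} Z.~Yuan, Y.~Wu, Z.-H. Qiu, X.~Du, L.~Zhang, D.~Zhou, and T.~Yang. Provable stochastic optimization for global contrastive learning: Small batch does not harm performance. \emph{ICML}, 2022.
\bibitem[Zimmermann et al.(2021)]{zimmermann} R.~S. Zimmermann, Y.~Sharma, S.~Schneider, M.~Bethge, and W.~Brendel. Contrastive learning inverts the data generating process. \emph{ICML}, 2021.
\bibitem[Zinkevich(2003)]{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Properties of the Markov Chain}
\label{app:chain}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
At $\xi=1$ we have $T_0\ge\nu_N=1$. At $\xi=\xi_0$ we claim that $T_0\le1$. This is clear if $N=1$. If $N\ge2$, then $\mu_N\ge e^{-H}$, $T_{N-1}=\xi_0$ and $\delta_{N-1}\ge\tau_0$ give
\[
V_{N-1}\le H+\log\xi_0-\tau_0^2(1/\xi_0-1)\le\log\xi_0 .
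\]
Since $V$ is non-decreasing, $T_0\le\xi_0+e^{V_{N-1}}\le2\xi_0\le1$.

Now regard all quantities as functions of $\log\xi\in[\log\xi_0,0]$. Then $V_N$ is $1$-Lipschitz. If $V_{j+1},\dots,V_N$ are $a$-Lipschitz, so is $\log T_j$. For $T\ge\xi_0$, the quantity $(1/T-1)_+$ is a $(1/\xi_0)$-Lipschitz function of $\log T$. Since $\tau_0\delta_j\le1$, it follows that $V_j$ is $a(1+1/\xi_0)$-Lipschitz. By induction, $\log T_0$ is $(1+1/\xi_0)^N$-Lipschitz.

Bisect in $\log\xi$, keeping $T_0\le1$ at the left endpoint and $T_0\ge1$ at the right one. After $O(Nk)$ steps the values of $\log T_0$ at the endpoints differ by at most $\log2$. The right endpoint then has $T_0\in[1,2]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Write $\langle f,f'\rangle_\nu=\sum_j\nu_jf_jf'_j$ and $\|f\|_\nu^2=\langle f,f\rangle_\nu$. Summation by parts gives
\[
\En(f):=\langle f,-Lf\rangle_\nu=\sum_{j=1}^{N-1}\frac{T_j}{\delta_j}(f_{j+1}-f_j)^2 .
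\]
The operator $-L$ is self-adjoint for this inner product, with eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. The eigenvalues of $K$ are $1/(1+\tau_0\lambda_i)\in(0,1]$.

\medskip\noindent{\bf (a)}
We have $J_j(u)=T_j$ for $1\le j\le N$. Hence $(Lu)_1\ge0$, and $(Lu)_j=(T_j-T_{j-1})/\nu_j=-1$ for $j\ge2$. By (\ref{eq:tilt}) and $T_0\ge1$, we have $J_j(V)=\tau_0(1-T_j)_+$ for $0\le j<N$. Also $J_N(V)=0\le\tau_0(1-T_N)_+$. Therefore
\[
(LV)_j\le\tau_0\,\frac{(1-T_j)_+-(1-T_{j-1})_+}{\nu_j}\le\tau_0 .
\]
Both claims follow because $K-\Id=\tau_0KL$ and $K$ is stochastic.

\medskip\noindent{\bf (b)}
By $\mu_i=\nu_ie^{-V_i}$, Jensen's inequality and (a),
\[
\KL(K_j,\mu)=\sum_iK_{ji}\log\frac{K_{ji}}{\nu_i}+(KV)_j\le\log\sum_i\frac{K_{ji}^2}{\nu_i}+V_j+\tau_0^2 .
\]
Reversibility gives $\sum_iK_{ji}^2/\nu_i=(K^2)_{jj}/\nu_j$. This is at most $K_{jj}/\nu_j$, since $K-K^2$ is positive semidefinite for $\langle\cdot,\cdot\rangle_\nu$. Finally, $\nu_je^{-V_j}=\mu_j$.

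\medskip\noindent{\bf (c)}
Let $e_j$ be the $j$-th standard basis vector and $f=Ke_j/\nu_j$. Then $(\Id-\tau_0L)f=e_j/\nu_j$, so
\[
\|f\|_\nu^2+\tau_0\En(f)=f_j=K_{jj}/\nu_j>0 .
\]
Put $S=T_{j-1}=\sum_{i\ge j}\nu_i$. Summation by parts gives
\[
Sf_j=\sum_{i=j}^N\nu_if_i-\sum_{i=j}^{N-1}T_i(f_{i+1}-f_i).
\]
We have $T_i\le S$ for $i\ge j$, and $\sum_i\delta_i\le2$. By the Cauchy--Schwarz inequality,
\[
S^2f_j^2\le\Big(S+\frac1{\tau_0}\sum_{i=j}^{N-1}T_i\delta_i\Big)\big(\|f\|_\nu^2+\tau_0\En(f)\big)\le S\Big(1+\frac2{\tau_0}\Big)f_j .
\]
Thus $K_{jj}/\mu_j=e^{V_j}f_j\le(1+2/\tau_0)e^{V_j}/S$. Since $V$ is non-decreasing, $S\ge e^{V_j}\sum_{i\ge j}\mu_i$, which proves (c).

\medskip\noindent{\bf (d)}
For $1\le j\le N$ we have $T_{j-1}\in[\xi_0,2]$, and $\xi_0>2^{-(k-1)}$. So the indices are partitioned into the $k$ possibly empty intervals
\[
B_a=\{j:\ 2^{-a}<T_{j-1}\le2^{1-a}\},\qquad a=0,\dots,k-1 .
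\]
We have $\nu(B_a)\le2^{1-a}$, and $T_j>2^{-a}$ whenever $j$ and $j+1$ both lie in $B_a$.

Fix an integer $h\ge1$. Lay out the weights $\nu_j$, $j\in B_a$, as consecutive half-open subintervals of $[0,2^{1-a})$. At most $h-1$ of them contain a positive multiple of $2^{1-a}/h$. Making these indices singletons cuts $B_a$ into at most $2h-1$ intervals, each of which is a singleton or has mass at most $2^{1-a}/h$. Next divide $[0,2]$ into $2kh$ intervals of length $1/(kh)$, and cut further according to which of them contains $u_j$. This adds at most $2kh-1$ cuts. In total we obtain at most $4kh$ pieces.

Let $f$ have $\nu$-mean zero on every piece. Then $f$ vanishes on the singletons. For any other piece $A\subseteq B_a$, let $\En_A(f)$ be the part of $\En(f)$ that comes from pairs $j,j+1\in A$. The gaps $\delta_j$ of these pairs sum to at most $1/(kh)$. By Cauchy--Schwarz,
\[
\big(\max_Af-\min_Af\big)^2\le\frac1{kh}\sum_{j,j+1\in A}\frac{(f_{j+1}-f_j)^2}{\delta_j}\le\frac{2^a}{kh}\,\En_A(f).
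\]
A variance is at most a quarter of the squared range, so
\[
\sum_{j\in A}\nu_jf_j^2\le\frac{2^{1-a}}{4h}\cdot\frac{2^a}{kh}\,\En_A(f)=\frac{\En_A(f)}{2kh^2}.
\]
Summing over the pieces gives $\En(f)\ge2kh^2\|f\|_\nu^2$ on a subspace of codimension at most $4kh$. By the Courant--Fischer theorem, $\lambda_i\ge2kh^2$ whenever $i>4kh$. Grouping the eigenvalues in blocks of $4k$,
\[
\tr K\le\sum_{h\ge0}\frac{4k}{1+2\tau_0kh^2}\le4k+\int_0^\infty\frac{4k\,dh}{1+2\tau_0kh^2}=4k+\pi\sqrt{\frac{2k}{\tau_0}}\le4k+5\sqrt{\frac k{\tau_0}} .\qedhere
\]
\end{proof}

\section{Convergence Analysis}
\label{app:conv}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $p'=\sum_yp(y)Q_y$ be the law of $z$. We have $0\le s(y)+1-u_{j(y)}<\tau_0$ for every $y$, so Lemma~\ref{lem:chain}(a) gives $\E_{p'}s-\E_ps\ge-2\tau_0$. It remains to show that
\begin{equation}\label{eq:goal}
\E_ps^*-\E_{p'}s^*\ge\tau_0(\Delta-4),\qquad\text{where }\Delta=\KL(p,P)-\E_p\,\rho_y .
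\end{equation}
Put $r=p/P$ and $D=\E_p\log r-\E_{p'}\log r$. For finite $\tau$, the functions $s^*$ and $\tau\log r$ differ by a constant, so the left side of (\ref{eq:goal}) equals $\tau D$. We bound $D$ from below in two ways.

First, $\E_{Q_y}\log r=\KL(Q_y,P)-\KL(Q_y,p)\le\KL(Q_y,P)=\KL(K_{j(y)},\mu)$. By Lemma~\ref{lem:chain}(b),
\begin{equation}\label{eq:D1}
D\ge\Delta-\tau_0^2 .
\end{equation}
Second, the distribution $\bar\nu(y)=P(y)e^{V_{j(y)}}/T_0$ is stationary for the kernel $y\mapsto Q_y$, because $\nu$ is stationary for $K$. Writing $\log r(y)=\log(p(y)/\bar\nu(y))+V_{j(y)}-\log T_0$, we get
\[
D=\big[\KL(p,\bar\nu)-\KL(p',\bar\nu)\big]+\KL(p',p)+\E_{y\sim p}(V-KV)_{j(y)} .
\]
The bracket is non-negative by the data-processing inequality. By Lemma~\ref{lem:chain}(a),
\begin{equation}\label{eq:D2}
D\ge-\tau_0^2 .
\end{equation}

\emph{Case $\tau\le1/\tau_0$.} By (\ref{eq:D1}) and (\ref{eq:D2}),
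\[
\tau D=\tau_0D+(\tau-\tau_0)D\ge\tau_0\Delta-\tau\tau_0^2\ge\tau_0(\Delta-1).
\]

\emph{Case $1/\tau_0<\tau\le\infty$.} Let $\psi(y)=s^*(y)-\E_{Q_y}s^*\in[-2,2]$, and let $F(\beta)$ be the mean of $\psi$ under $P^{s^*,1/\beta}$. The left side of (\ref{eq:goal}) is $F(1/\tau)$. Applying (\ref{eq:D2}) at temperature $1/\tau_0$ gives $F(\tau_0)\ge-\tau_0$. The derivative $F'(\beta)$ is a covariance of $\psi$ and $s^*$, so $|F'|\le2$. Hence $F(1/\tau)\ge-3\tau_0$. On the other hand, $\KL(p,P)\le\tau_0^2/2$ by (\ref{eq:smallKL}), and $\rho_y\ge-\tau_0^2$ by Lemma~\ref{lem:chain}(b). Thus $\Delta\le1$, and (\ref{eq:goal}) follows.
\end{proof}

We use the standard regret bound for projected gradient steps \citep{zinkevich}. Suppose that $\|\g_t\|\le G$, $\w_1=0$ and $\eta=1/(G\sqrt n)$. Summing the inequalities $\|\w_{t+1}-\w^*\|^2\le\|\w_t-\w^*\|^2-2\eta\langle\g_t,\w_t-\w^*\rangle+\eta^2G^2$ gives
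\begin{equation}\label{eq:regret}
\frac1n\sum_{t=1}^n\langle\g_t,\w_t-\w^*\rangle\le\frac G{\sqrt n}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi(\w)=\E\,\rho_y$, where $(x,y)$ is a fresh sample and $\rho_y$ is built from $s_\w(x,\cdot)$. The $t$-th sample is independent of $\w_t$. Lemma~\ref{lem:key} with $s=s_{\w_t}$ and $s^*=s_{\w^*}$, averaged over $(x,\tau)$, gives
\[
\E\big[\langle\g_t,\w_t-\w^*\rangle\mid\w_t\big]\ge\tau_0\big(\I-\Phi(\w_t)-6\big).
\]
Since $\|\g_t\|\le2$, inequality (\ref{eq:regret}) yields
\begin{equation}\label{eq:Phi}
\E\,\Phi(\hat\w)\ge\I-6-\frac2{\tau_0\sqrt n}.
\end{equation}
By (\ref{eq:weights}), $\log(q_\w(y)/P(y))=\rho_y-\log\tr K$. Lemma~\ref{lem:chain}(d) therefore gives
\[
\Ex(q_\w)\le\I-\Phi(\w)+\log\big(4k+5\sqrt{k/\tau_0}\big).
\]
A candidate that scores at least as high as $y$ lies in a bin $i\ge j(y)$, so $R_\w(y)\le\sum_{i\ge j(y)}\mu_i$. Lemma~\ref{lem:chain}(c) therefore gives
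\[
\LR(\w)\ge\Phi(\w)-\log(1+2/\tau_0).
\]
Combining these two inequalities with (\ref{eq:Phi}) proves both bounds. The simplified form uses $4k+5\sqrt{k/\tau_0}\le9k/\sqrt{\tau_0}$.

Computing the scores and $\g_t$ takes $O(md)$ operations. Each of the $O(Nk)$ bisection steps takes $O(N)$, and inverting the tridiagonal matrix $\Id-\tau_0L$ takes $O(N^2)$. Since $N=O(1/\tau_0)$, the cost is as stated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Fix $\w=\w_t$ and $(x,\tau)$. Since $\rho>0$, the temperature $\tau$ is finite. Write $\sigma=\sigma_\w(x)$, $Q=P^{s_\w,\sigma}$ and $r=p/P$. The functions $s_\w/\sigma$ and $\log(Q/P)$ differ by a constant, so (\ref{eq:grad}) gives
\[
\langle\g_t,\w\rangle=\KL(Q,P)-\log\frac{Q(y)}{P(y)} .
\]
In the same way, using $\E_Q\log r\le\KL(Q,P)$ and $\KL(p,P)\ge\rho$,
\[
\E_{y\sim p}\langle\g_t,\w^*\rangle=\frac\tau\sigma\big(\E_Q\log r-\KL(p,P)\big)\le\frac\tau\sigma\big(\KL(Q,P)-\rho\big)\le\KL(Q,P)-\rho .
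\]
The last step follows from (\ref{eq:kkt}). If $\sigma>\tau_0$, both of its sides vanish. If $\sigma=\tau_0$, then $\tau/\sigma\ge1$ and $\KL(Q,P)\le\rho$. Subtracting,
\[
\E_{y\sim p}\langle\g_t,\w-\w^*\rangle\ge\rho-\E_{y\sim p}\log\frac{Q(y)}{P(y)} .
\]
Now apply (\ref{eq:regret}) with $G=2/\tau_0$. The comparison with $\LR$ was shown in Section~\ref{sec:prelim}.
\end{proof}

\section{Proofs of the Lower Bounds}
\label{app:lower}

We use one elementary estimate twice. Suppose that $P$ is uniform on $m\ge4$ candidates, that one candidate has logit $s(y)/\tau\ge2\log m$, and that the others have logit $0$. Then the others have total probability at most $1/m$ under $p$, and
\begin{equation}\label{eq:spike}
\KL(p,P)\ge\log m-1 .
\end{equation}
Indeed, at logit exactly $2\log m$ the entropy of $p$ is at most $(1+2\log m)/m\le1$, and the divergence grows with the logit.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
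{\bf (a)} Let $N=\lfloor(2\tau_0)^{-1/2}\rfloor\ge1$ and $\w^*=1$. All anchors have the same candidates and features. The candidates are equally weighted and form groups $j=1,\dots,N$. Group $j$ has $2^{N^2-j^2}$ members, each with feature $j/N$. There are at most $2^{N^2}\le e^{1/\tau_0}$ candidates in total.

Draw $i$ uniformly from $\{1,\dots,N\}$ and set $\tau=1/(2iN\log2)\ge\tau_0$. The positive then lies in group $j$ with probability $2^{-(j-i)^2}/Z_i$, where
\[
1\le Z_i\le\sum_{l\in\mathbb Z}2^{-l^2}<2.13,\qquad\text{and}\qquad\sum_{l\in\mathbb Z}l^22^{-l^2}<1.54 .
\]
The entropy of $j$ given $i$ is thus at most $\log2.13+1.54\log2$. Each value of $j$ has marginal probability at most $2.13/N$, so the entropy of $j$ is at least $\log(N/2.13)$. By data processing, $\Ex(q)$ is at least the mutual information of $i$ and $j$, for every $q$. Using $N\ge\frac12(2\tau_0)^{-1/2}$,
\[
\Ex(q)\ge\log N-2.6\ge\tfrac12\log(1/\tau_0)-4 .
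\]
The same argument applies after merging each group into one candidate of the same total weight.

\medskip\noindent{\bf (b)} Take $M$ equally likely anchors $i$, each with $m$ candidates and $\tau=\tau_0$. Let the $Mm$ features $\phi(i,y)$ be orthonormal. Draw candidates $y_1,\dots,y_M$ independently and uniformly, and put $\w^*=2\tau_0\log m\sum_i\phi(i,y_i)$. Then $\w^*\in\W$, and (\ref{eq:spike}) holds for every anchor.

With probability at least $1-n/M\ge1/2$, the test anchor does not occur in the sample. On this event its positive is uniform given the sample, so $\log(q(y\mid x)/P_x(y))$ has conditional mean at most $0$ by Jensen's inequality. The conditional mean of $\KL(p,q)$ is then at least $\log m-1$. Since $\KL(p,q)\ge0$ always, the excess log-loss averaged over $\w^*$ is at least $(\log m-1)/2$. Some value of $\w^*$ attains at least this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
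Let $\w^*=(1,0)$. There are two equally likely anchors, both with uniform reference.
\begin{itemize}
\item The \emph{hot} anchor has $\tau=\infty$ and two candidates, with features $(1,0)$ and $(-1,0)$.
\item The \emph{cold} anchor has $\tau=\tau_0$ and $m$ candidates. One of them, the target, has feature $(\frac1{10},0)$. The others form two groups $A$ and $B$ of size $(m-1)/2\ge20$, with features $(0,\frac14)$ and $(0,-1)$ respectively.
\end{itemize}
The true logit of the target is $1/(10\tau_0)\ge2\log m$. By (\ref{eq:spike}), $\I\ge(\log m-1)/2$. The positive of the cold anchor lies in each of $A$ and $B$ with probability $\varepsilon/2$, where $\varepsilon\le1/41$.

Let $\w=(w_1,w_2)$ minimize one of the two losses. Let $\sigma_h$ and $\sigma_c$ be the temperatures that the loss uses at $\w$ for the hot and the cold anchor; they are equal for GCL. Let $Q_*$, $Q_A$ and $Q_B$ be the masses that $P^{s_\w,\sigma_c}$ gives to the target, to $A$ and to $B$. By (\ref{eq:grad}), optimality over the unit ball gives a $\lambda\ge0$ such that
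\begin{align}
\lambda w_1&=\tfrac1{10}(1-\varepsilon-Q_*)-\tanh(w_1/\sigma_h),\label{eq:opt1}\\
\lambda w_2&=Q_B-\tfrac14Q_A-\tfrac38\varepsilon .\label{eq:opt2}
\end{align}
The terms $\lambda w_1$ and $\tanh(w_1/\sigma_h)$ cannot have opposite signs. Hence (\ref{eq:opt1}) implies
\begin{equation}\label{eq:small}
\lambda|w_1|\le\tfrac1{10},\qquad|\tanh(w_1/\sigma_h)|\le\tfrac1{10},\qquad|w_1|/\sigma_h\le0.11 .
\end{equation}

\emph{Step 1: $Q_*\le1/8$, and $Q_A\le2Q_B$ if $\sigma_c<\sigma_h$.}
Suppose first that $\sigma_c\ge\sigma_h$. The logit of the target is then $w_1/(10\sigma_c)\le0.011$. One of the two groups has a non-negative logit, so $Q_*\le e^{0.011}/20<1/8$.

Suppose instead that $\sigma_c<\sigma_h$. Then the loss is RGCL and $\sigma_h>\sigma_0$. By (\ref{eq:kkt}), $\rho$ equals the KL divergence at the hot anchor. This is at most the corresponding $\chi^2$ divergence, which is $\tanh^2(w_1/\sigma_h)\le0.01$. By (\ref{eq:kkt}) and Pinsker's inequality, the softmax weights of the cold anchor are within $0.08$ of uniform in total variation. Therefore $Q_*\le1/41+0.08<1/8$, $Q_A\le0.58$ and $Q_B\ge0.40$.

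\emph{Step 2: $w_2/4>w_1/10$.}
If $Q_A\le2Q_B$, then $Q_B\ge(1-Q_*)/3\ge7/24$. By (\ref{eq:opt2}),
\[
\lambda w_2\ge\tfrac12Q_B-\tfrac38\varepsilon>\tfrac18 .
\]
So $\lambda>0$, and (\ref{eq:small}) gives $\lambda w_2/4>1/32>1/100\ge\lambda w_1/10$.

If $Q_A>2Q_B$, then $\sigma_c\ge\sigma_h$ by Step 1. Since $Q_A/Q_B=\exp(5w_2/(4\sigma_c))$,
\[
\frac{w_2}{4\sigma_c}>\frac{\log2}5>0.011\ge\frac{w_1}{10\sigma_c}.
\]

By Step 2, all of $A$ scores above the target. Every other candidate of the cold anchor is tied with its own group, and the hot anchor has only two candidates. Thus $R_\w(x,y)\ge20/41$ for all $(x,y)$, and $\LR(\w)\le\log(41/20)<1$.
\end{proof}

\end{document}
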